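\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Crossing Lemma}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Gd}{\Gamma^{\downarrow}}

\title{Exceptional Points and Level Exchange\\ for a Regular State Coupled to Chaotic States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We couple one regular state of energy $E_0$ to the Gaussian Orthogonal Ensemble (GOE) and ask which chaotic states must join it in a model space before perturbation theory converges. When the squared coupling is taken once around a circle in the complex plane, almost surely either every level returns to its place or exactly two are exchanged. An exchanged pair marks the two ends of the smallest convergent model space. Suppose that the matrix dimension tends to infinity, that the spreading width $\Gd$ is large compared with the level spacing $d$, and that $E_0\pm\Gd/2$ stay in the interior of the semicircle. Then the exchange occurs, and the pair lies at $E_0\pm\Gd/2$. Its members fluctuate independently on the scale $(\Gd)^{2/3}d^{1/3}$, with non--Gaussian limit laws. On the same scale the exceptional points converge to the zeros of a shifted hyperbolic Gaussian analytic function. For a regular state outside the semicircle we find the limiting radius of convergence.
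\end{abstract}

\section{Introduction}

A simple state embedded in, or lying below, a set of complicated states is often treated by perturbation theory in the coupling between the two. De Pace, Molinari and Weidenm\"uller~\cite{DMW} model the complicated states by the GOE and compare that expansion with a generalized Pastur equation. Two cases arise. (i) The regular state lies outside the GOE spectrum. Low orders are then accurate unless the state is close to the edge. (ii) The regular state lies inside the spectrum and acts as a doorway. Averaging the series term by term then yields a shift and a spreading width $\Gd$, although the authors express doubt about the expansion itself.

For an individual Hamiltonian, convergence is decided by the exceptional points, where eigenvalues coalesce at complex values of the coupling~\cite{Kato}. Schucan and Weidenm\"uller~\cite{SW} showed that the expansion for a group of states diverges once such a point connects the group to a state outside it. The intruder must then be taken into the model space. This suggests a question about the model of Ref.~\cite{DMW}: \emph{which chaotic states must be added to the regular state to make the series converge?} The Lorentzian strength function has no sharp ends, so it is not evident that the answer should have any.

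We show that it does. The ends can be found by turning the coupling $V$ into $-V$ through the complex values $e^{i\alpha}V$. This restores the spectrum and permutes the levels. However many exceptional points are encircled, at most two levels are exchanged, and an exchanged pair delimits the smallest model space. For a doorway at the centre of the semicircle, with $\Gd$ large compared with the level spacing $d$ and small compared with the radius, the pair is asymptotically at
\begin{equation}\label{intro}
x_\pm=\pm\frac{\Gd}{2}+\Big(\frac{(\Gd)^2\,d}{\pi}\Big)^{1/3}X_\pm .
\end{equation}
Here $X_+$ and $X_-$ are independent copies of a parameter--free random variable whose tails lie between $e^{-C|x|^3}$ and $e^{-c|x|^3}$.

Exceptional points of random Hamiltonians were studied in Refs.~\cite{ZVW,SZ} for perturbations of full rank. For couplings of low rank, Heiss, M\"uller and Rotter~\cite{HMR} related their accumulation to the formation of a collective state, and Ran and Wojtylak~\cite{RW} described the eigenvalues by level curves of a rational function, as we do. Wojtylak~\cite{Woj} found the limit of the non--real eigenvalue that appears at imaginary coupling. The closest probabilistic work concerns an imaginary rank--one perturbation of a random matrix, where an outlier separates from the other eigenvalues at a height of about $N^{-1/3}$~\cite{DE,FKP}. From Ref.~\cite{DE} we take the use of a local law and Rouch\'e's theorem to follow an isolated complex eigenvalue. Here that eigenvalue must be followed further, through the layer of exceptional points and down to the real axis. To our knowledge, neither the exchange rule nor the law~(\ref{intro}) has been given before.

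Section~\ref{form} defines the model. Section~\ref{exch} treats a single realization. Section~\ref{gauss} constructs the limit law, and Section~\ref{large} states and proves the results for large matrix dimension. Section~\ref{summ} is a summary. An estimate for harmonic functions is proved in the Appendix.

\section{Formulation of the Problem}\label{form}

The Hamiltonian is
\begin{equation}
H(V)=\begin{pmatrix}E_0&Vv^T\\ Vv&H^{\rm GOE}\end{pmatrix},\qquad
\langle H^{\rm GOE}_{\mu\nu}H^{\rm GOE}_{\rho\sigma}\rangle
=\frac1N(\delta_{\mu\rho}\delta_{\nu\sigma}+\delta_{\mu\sigma}\delta_{\nu\rho}),
\end{equation}
where $v\in\mathbb R^N$ is a fixed unit vector and angular brackets denote averages. We have put $\lambda=1$ in the notation of Ref.~\cite{DMW}. The semicircle occupies $[-2,2]$, and the spacing at its centre is $d=\pi/N$. The physical coupling is $V=\sqrt\gamma>0$, and the spreading width as defined there is $\Gd=2\gamma$.

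Let $E_1<\dots<E_N$ be the eigenvalues of $H^{\rm GOE}$, and let $w_\mu$ be the squared components of $v$ in its eigenbasis. We may write $w_\mu=\xi_\mu^2/\sum_\nu\xi_\nu^2$, with standard Gaussian variables $\xi_\mu$ independent of each other and of the eigenvalues. For complex $V$ put $t=V^2$. The secular equation is
\begin{equation}\label{sec}
R(z)=t,\qquad R(z)=\frac{z-E_0}{g(z)},\qquad g(z)=\sum_{\mu=1}^N\frac{w_\mu}{z-E_\mu}.
\end{equation}
The \emph{exceptional points} are the zeros of $R'$. The corresponding couplings are the critical values of $R$.

We call a realization \emph{generic} if $E_0,\dots,E_N$ are distinct, all $w_\mu>0$, $g(E_0)\ne0$, and no critical value of $R$ has modulus $\gamma$. For given $E_0$ and $\gamma$ this holds almost surely. For the last condition, note that the eigenvalues have a joint density and that the dilation $E_\mu-E_0\mapsto c(E_\mu-E_0)$ multiplies every critical value by $c^2$. In the generic case $R$ has degree $N+1$. It has simple zeros at $E_0,\dots,E_N$, one pole in each gap $(E_\mu,E_{\mu+1})$ with $1\le\mu<N$, and a double pole at infinity.

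A \emph{model space} is a set $S\subset\{E_0,\dots,E_N\}$ containing $E_0$. For small $V$, let $\Pi_S(V)$ be the spectral projection of $H(V)$ onto the eigenvalues that issue from $S$. We call $S$ \emph{admissible} if the Taylor series of $\Pi_S$ converges at $V=\sqrt\gamma$. The series for $H\Pi_S$ then converges too and gives the exact energies of the group.

We write $\Cp$ for the open upper half--plane and identify $x+iy$ with $(x,y)$. The positive constants $c,C$ may change from line to line and do not depend on $N$.

\section{Exchange of Levels}\label{exch}

\begin{theorem}\label{T1}
The following holds for every generic realization.
\begin{enumerate}
\item[(a)] Exactly one component $\mathcal C$ of the curve $|R(z)|=\gamma$ encloses $E_0$. It meets the real axis at two points $x_-<E_0<x_+$.
\item[(b)] Let $t$ run once around the circle $|t|=\gamma$, starting at $\gamma$. If the spectrum at $t=-\gamma$ is real, every eigenvalue returns to its place. Otherwise $x_-$ and $x_+$ are eigenvalues of $H(\sqrt\gamma)$, they are exchanged, and all other eigenvalues return.
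\item[(c)] There is a smallest admissible model space $S_\gamma$, and it lies in $(x_-,x_+)$. The set of all unperturbed levels in that interval is also admissible. If the exchange occurs, the lowest and the highest of these levels are distinct and both belong to $S_\gamma$.
\end{enumerate}
\end{theorem}

\subsection{Level Curves}

In $\Cp$ we have $\im g<0$. Hence $\log R$ has an analytic branch there with imaginary part
\begin{equation}\label{theta}
\theta(z)=\arg(z-E_0)+\arg\frac1{g(z)}\in(0,2\pi).
\end{equation}
At real points other than zeros and poles, $\theta$ equals $0$ or $\pi$ to the right of $E_0$, and $\pi$ or $2\pi$ to the left of $E_0$.

The set $|R|=\gamma$ is a finite union of disjoint smooth Jordan curves and is symmetric about the real axis. It contains no critical point, so $\theta$ is strictly monotone along it in $\Cp$. No component can therefore lie entirely in $\Cp$. Each component consists of an arc in $\Cp$ with real end points, together with its mirror image.

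If a component encloses $E_0$, then $\theta\le\pi$ at the right end of its arc and $\theta\ge\pi$ at the left end. Thus $\theta$ increases counterclockwise, and by the Cauchy--Riemann equations $|R|$ increases outward. Two consecutive nested components of this kind would border a region in which both $|R|>\gamma$ and $|R|<\gamma$. So there is at most one. There is at least one because $R(E_0)=0$ and $R(\infty)=\infty$. This proves (a). It also shows that $\mathcal C$ is the outer boundary of the component $U_\gamma$ of $\{|R|<\gamma\}$ that contains $E_0$. In particular, $x_\pm$ move outward as $\gamma$ grows.

Along any arc, $\theta$ changes by $\pi$ or by $2\pi$. In the first case $R$ maps the closed curve bijectively onto the circle $|t|=\gamma$, and the one eigenvalue on that curve returns. In the second case the curve covers the circle twice. Its arc runs from a point with $\theta=0$ to a point with $\theta=2\pi$. These lie on opposite sides of $E_0$, so the curve is $\mathcal C$ and $R(x_\pm)=\gamma$. One turn of $t$ then exchanges $x_+$ and $x_-$. The second case occurs precisely when some arc has an interior point with $\theta=\pi$, that is, when $R=-\gamma$ has a non--real solution. This proves (b).

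\subsection{The Smallest Model Space}

Let $S_\gamma$ be the set of zeros of $R$ in $U_\gamma$. For $|V|^2<\gamma$ no eigenvalue lies on the curve $|R|=\gamma$. The integrals of $(2\pi i)^{-1}(z-H(V))^{-1}$ over $\partial U_\gamma$ and over $\mathcal C$ are therefore analytic in that disc. They are the projections for $S_\gamma$ and for the set of all levels in $(x_-,x_+)$. By genericity neither set changes when $\gamma$ is slightly increased. So both are admissible.

Conversely, let $S$ be admissible. Let $p(z,t)$ be the monic polynomial in $z$ whose roots, for small $t$, are the eigenvalues issuing from $S$. Its coefficients are polynomials in the traces of $H^k\Pi_S$, so they extend analytically to $|t|<\gamma$. The function $p(z,R(z))$ is analytic in $U_\gamma$ and vanishes near $E_0$. Hence it vanishes throughout $U_\gamma$. Evaluating it at the zeros of $R$ gives $S_\gamma\subset S$. This is the criterion of Refs.~\cite{Kato,SW} in the present setting.

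For $t>0$ the function $z-E_0-tg(z)$ has $N+1$ simple real zeros. So $R$ has no positive critical value. Suppose the exchange occurs. As we move inward along the real axis from $x_+$ or from $x_-$, the function $R$ decreases from $\gamma$ and must continue to decrease until it vanishes. The two zeros so reached lie in $U_\gamma$. They are distinct because $R$ changes sign at a simple zero. This proves (c).

\section{The Limiting Secular Equation}\label{gauss}

An estimate of orders of magnitude shows what to expect. At height $\eta$ above the spectrum, $g'$ fluctuates by about $(N\eta^3)^{-1/2}$. An exceptional point requires $tg'=1$. An eigenvalue that descends along $\mathcal C$ should therefore meet exceptional points at height $(\gamma^2/N)^{1/3}$. This is many level spacings, so the fluctuations of $g$ are still Gaussian there. We now study the equation that results.

Let $F$ be the centred complex Gaussian analytic function on $\Cp$ with
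\begin{equation}\label{F}
\langle F(\zeta)\overline{F(\zeta')}\rangle=\frac{i}{\zeta-\overline{\zeta'}},\qquad
\langle F(\zeta)F(\zeta')\rangle=0 .
\end{equation}
In the terminology of Ref.~\cite{HKPV}, $F$ and $F'$ are half--plane forms of the hyperbolic Gaussian analytic functions with parameters $1$ and $3$. The law of $F$ is invariant under real translations and under multiplication by a phase. For $r>0$, the function $F(r\,\cdot)$ has the law of $r^{-1/2}F$. For an angle $\vartheta\in(0,\pi)$ we consider
\begin{equation}\label{lim}
\zeta+F(\zeta)=se^{i\vartheta},\qquad s\in\mathbb R .
\end{equation}
For $s>0$, let $D_s$ be the closed disc with centre $se^{i\vartheta}$ and radius $\frac12s\sin\vartheta$.

\begin{theorem}\label{T2}
Fix $\vartheta\in(0,\pi)$. Almost surely, Eq.~(\ref{lim}) has exactly one solution in $D_s$ for all large $s$. This solution continues to a curve $\zeta(s)\in\Cp$, $s\in\mathbb R$, on which $1+F'\neq0$, and the limit
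\[
X_\vartheta=\lim_{s\to-\infty}\zeta(s)
\]
exists and is real. For both signs and all large $x$,
\begin{equation}\label{tail}
e^{-Cx^3}\le\mathbb P(\pm X_\vartheta\ge x)\le e^{-cx^3},
\end{equation}
with constants depending on $\vartheta$.
\end{theorem}

In particular $X_\vartheta$ is not Gaussian. By reflection, $X_{\pi/2}$ is symmetric. The scaling is that of Chernoff's problem~\cite{Che}, where white noise also competes with a linear function.

\subsection{Existence of the Curve}

Put $s_0=1/(2\sin\vartheta)$. By Eq.~(\ref{F}) and the mean value inequality, the supremum of $|F|$ over the discs $D_s$ with $2^k\le s/s_0\le2^{k+1}$ has mean $O(2^{-k/2})$. Hence $F$ is almost surely bounded on $\bigcup_{s\ge s_0}D_s$. Rouch\'e's theorem gives the solution for large $s$.

Let $\Psi=e^{-i\vartheta}(\zeta+F)$ and $\zeta=x+iy$. We claim that for each fixed real $q$, almost surely,
\begin{enumerate}
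\item[(i)] $\Psi$ has no critical value with imaginary part $q$;
\item[(ii)] for every $L$, the set $\{\im\Psi=q,\ |\Psi|\le L,\ y|\Psi'|\le1\}$ has finite length in the hyperbolic metric $|d\zeta|/y$.
\end{enumerate}
A real translation by $h$ changes $\Psi$ in law by the constant $he^{-i\vartheta}$. The probability of (i) and (ii) is therefore independent of $q$, and it suffices to prove them for almost every $q$. For (i) this is clear, since the critical values are countable.

For (ii), note that $F(\zeta)$ has variance $1/(2y)$, and that $F'(\zeta)$ has conditional variance $1/(8y^3)$ given $F(\zeta)$. Thus
\[
\mathbb P\big(|\Psi|\le L,\ y|\Psi'|\le1\big)\le 2yL^2e^{-2y(|\zeta|-L)_+^2}\cdot8y .
\]
By the coarea formula, the mean length in (ii), integrated over $q$, is at most
\[
\int_{\Cp}\mathbb P\big(|\Psi|\le L,\ y|\Psi'|\le1\big)\frac{dx\,dy}{y^2}
\le16L^2\int_{\Cp}e^{-2y(|\zeta|-L)_+^2}\,dx\,dy<\infty .
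\]
This proves the claim.

Take $q=0$ and continue the solution of $\Psi(\zeta(s))=s$ toward smaller $s$. On a bounded parameter interval, the part of the curve where $y|\Psi'|>1$ has hyperbolic length at most the length of the interval. The remainder has finite length by (ii), since the curve is injective. At a finite end of the interval the curve therefore converges to a point of $\Cp$. That point is not critical, by (i). So the continuation never stops.

\subsection{The End Point}

We shall repeatedly use the following estimate, proved in the Appendix. For an interval $J=[p,q]$ and a harmonic function $u$ on $\Cp$, put $u^+=\max(u,0)$ and
\[
Z_J(u)=\sup_{J\times[1,2]}|u|+\int_0^2\big(u^+(p+iy)+u^+(q+iy)\big)\,dy .
\]

\begin{lemma}
If $u\le-L<0$ on a curve in $J\times(0,1]$ that joins the two vertical sides, then $L\le C_JZ_J(u)$. The constant $C_J\ge1$ depends only on the length of $J$.
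\end{lemma}

Replace $F$ by $\varepsilon F$ in Eq.~(\ref{lim}). In law, this shrinks the curve by the factor $\varepsilon^{2/3}$. Put $A=2/\sin\vartheta$. Let $Z$ be the sum of the suprema of $|F|$ over $\bigcup_{s\ge s_0}D_s$ and over $[-A-1,A+1]\times[1,2]$, and of the four integrals $\int_0^2|F(x+iy)|\,dy$ with $x=\pm A,\pm(A+1)$. This is a measurable seminorm of $F$ with finite mean. By Fernique's theorem~\cite{Bog}, $\mathbb P(Z>r)\le Ce^{-cr^2}$.

Suppose $\varepsilon Z$ is below a small constant. Then $\zeta(s)\in D_s$ for all $s\ge s_0$, so $\zeta(s_0)\in(-A,A)\times(0,1)$. For $s\le s_0$ the curve cannot leave the box $[-A-1,A+1]\times(0,1)$. It cannot reach the top, because $\im\zeta\le\frac12+\varepsilon|F(\zeta)|$. In each of the side strips $A\le\pm x\le A+1$ of the box we have $|\im(e^{-i\vartheta}\zeta)|\ge1$. Along a crossing of such a strip, $\varepsilon\im(e^{-i\vartheta}F)$ would have constant sign and modulus at least one. The Crossing Lemma excludes this.

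The confinement fails with probability at most $Ce^{-c/\varepsilon^2}$. By scaling, the original curve is almost surely bounded as $s\to-\infty$. Since $\Psi(\zeta(s))=s$, its height tends to zero. If its real part did not converge, it would cross a fixed strip $J\times(0,1]$ with rational sides at arbitrarily negative $s$. This contradicts the Crossing Lemma for $u=\re\Psi$, because $Z_J(u)$ is almost surely finite. Hence $X_\vartheta$ exists. The confinement estimate gives the upper bound in~(\ref{tail}).

For the lower bound, add to $\varepsilon F$ the function
\[
F_0(\zeta)=-(A+2)\frac{iB}{\zeta+iB},
\]
with $B$ large and fixed. We have $|F_0|\le A+2$ and $|F_0'|\le(A+2)/B$ on $\Cp$, and $F_0=-(A+2)+O(1/B)$ on bounded sets. At $\varepsilon=0$ and $s=s_0$ there is thus a solution $A+2+s_0e^{i\vartheta}+O(1/B)$. Its height increases with $s$, and it lies in $D_s$ for large $s$. As $\varepsilon\to0$, the perturbed curve at $s_0$ converges to this point. The confinement argument now applies to the box translated by $A+2$. So the end point is at least $1$ with probability tending to one.

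The function $F_0$ is a multiple of the kernel~(\ref{F}) at $\zeta'=iB$. By the Cameron--Martin formula~\cite{Bog}, the law of $F_0+\varepsilon F$ has a density with respect to that of $\varepsilon F$, and this density has second moment $e^{C/\varepsilon^2}$. The Cauchy--Schwarz inequality gives $\mathbb P(\varepsilon^{2/3}X_\vartheta\ge1)\ge\frac12e^{-C/\varepsilon^2}$ for small $\varepsilon$. Using $-F_0$ gives the other tail. This proves Theorem~\ref{T2}.

\section{Large Matrix Dimension}\label{large}

We say that an event holds \emph{with high probability} if its probability tends to one as $N\to\infty$.

\begin{theorem}\label{T3}
Fix $E_0$ and put $\gamma_c=E_0^2/4-1$. Let $\gamma=\gamma_N>0$ satisfy $\gamma\to\gamma_\infty\in[0,\infty)$ and $N\gamma\to\infty$.
\begin{enumerate}
\item[(a)] If $\gamma_\infty<\gamma_c$, then with high probability $S_\gamma=\{E_0\}$ and there is no exchange.
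\item[(b)] If $\gamma_\infty>\gamma_c$, the exchange occurs with high probability. If moreover $\pm E_0+\gamma_\infty>2$, then with high probability $x_\pm$ is the highest (lowest) eigenvalue of $H(\sqrt\gamma)$ and lies outside the semicircle.
\item[(c)] Let $\gamma_\infty>\gamma_c$. For each sign with $\pm E_0+\gamma_\infty<2$, put $e_\pm=E_0\pm\gamma$, $b_\pm=(4-e_\pm^2)^{1/2}$ and
\[
\ell_\pm=\Big(\frac{2\,b_\pm^3\,\gamma^2}{N(b_\pm^2+\gamma^2)}\Big)^{1/3},\qquad
\vartheta_\pm=\frac\pi2\pm\lim_{N\to\infty}\arctan\frac{\gamma}{b_\pm}.
\]
Then, in distribution,
\begin{equation}\label{main}
\frac{x_\pm-e_\pm}{\ell_\pm}\longrightarrow X_{\vartheta_\pm}.
\end{equation}
If both signs qualify, the convergence is joint and the limits are independent. The same holds with $\max S_\gamma$ and $\min S_\gamma$ in place of $x_+$ and $x_-$. In the variable $(z-e_\pm)/\ell_\pm$, the exceptional points converge in distribution, as a point process on $\Cp$, to the zeros of $1+F'$.
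\item[(d)] If $|E_0|+\gamma_\infty<2$, then $|S_\gamma|/(N\gamma)$ and its reciprocal are bounded in probability.
\end{enumerate}
\end{theorem}

For an embedded state, $|E_0|<2$, the condition $\gamma_\infty>\gamma_c$ always holds. Equation~(\ref{intro}) is the case $E_0=\gamma_\infty=0$.

\subsection{Basic Estimates}

Let $\sigma_N(z)=N^{-1}\sum_{\mu\ge1}(z-E_\mu)^{-1}$, and let $m(z)=(z-\sqrt{z^2-4})/2\sim1/z$ be its limit. We use the optimal local law of Bourgade, Mody and Pain (Theorem~1.1 and Remark~1.3 of Ref.~\cite{BMP}). For the GOE it gives constants $\eta_0,C$ such that
\begin{equation}\label{local}
\langle|\sigma_N(z)-m(z)|^2\rangle\le\frac{C}{(N\eta)^2},\qquad|\re z|\le2,\quad0<\eta=\im z\le\eta_0 .
\end{equation}
By Stieltjes inversion, an interval in the bulk of length $h$, with $h\to0$ and $Nh\to\infty$, contains with high probability a number of levels of order $Nh$.

Given the eigenvalues, $g(z)$ has mean $\sigma_N(z)$ and variance at most $2N^{-2}\sum_\mu|z-E_\mu|^{-2}=2|\im\sigma_N|/(N\eta)$. In the domain of~(\ref{local}) we thus have
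\begin{equation}\label{iso}
\langle|g(z)-m(z)|^2\rangle\le\frac C{N\eta}+\frac C{(N\eta)^2}.
\end{equation}
By the mean value inequality, the same bound holds for the supremum of $|g-m|$ over the disc of radius $\eta/2$ about $z$, for $z$ in the bulk and $\eta$ small. The variance bound, the semicircle law and the convergence of the extreme eigenvalues to $\pm2$ also give $g\to m$ in probability, uniformly on compact subsets of $\mathbb C\setminus[-2,2]$.

Put $\omega=1/m$, so that $z=\omega+1/\omega$ and $|\omega|>1$. Replacing $g$ by $m$ in Eq.~(\ref{sec}) gives
\begin{equation}\label{Rinf}
R_\infty(z)=(z-E_0)\,\omega=(\omega-E_0/2)^2-\gamma_c .
\end{equation}
This function has no critical point in $\Cp$. We define $\log R_\infty$ as in Eq.~(\ref{theta}). Then $\log R=\log R_\infty-\log(g/m)$, where the last logarithm has its principal value.

\subsection{Non--overlapping Spectra below Threshold}

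Let $\gamma_\infty<\gamma'<\gamma_c$, so that $|E_0|>2$. For $|t|\le\gamma'$ the root $\omega=E_0/2+\operatorname{sgn}(E_0)\sqrt{\gamma_c+t}$ is analytic and satisfies $|\re\omega|\ge|E_0|/2>1$. The corresponding values of $z$ fill a closed Jordan domain that contains $E_0$ and avoids $[-2,2]$. On its boundary $|R_\infty|=\gamma'$. With high probability $|R|>\gamma$ on that boundary, and the domain contains no GOE level. It then contains $U_\gamma$, so $S_\gamma=\{E_0\}$. Theorem~\ref{T1}(c) excludes an exchange. This proves (a).

\subsection{Descent to the Exceptional Points}\label{descent}

From now on $\gamma_\infty>\gamma_c$. We treat the upper sign and drop the index $\pm$. The lower sign follows by reflection.

At $t=-\gamma$, Eq.~(\ref{Rinf}) has the root $\omega=E_0/2+i\sqrt{\gamma-\gamma_c}$, with $|\omega|^2=1+\gamma$. It gives a point of $\Cp$ at height $\gamma\sqrt{\gamma-\gamma_c}/(1+\gamma)$. Continue this point as a solution $z_\infty(\varphi)$ of $\log R_\infty=\log\gamma+i\varphi$, with $\varphi$ decreasing from $\pi$. It reaches the real axis at some $\varphi_0\in[0,\pi)$.

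On the real axis, $\arg R_\infty<\pi$ only for $x>\max(E_0,-2)$. On that half--line $|R_\infty|$ is strictly increasing, and $|\omega|=1$ on $[-2,2]$. If $E_0+\gamma<2$, the end point is therefore $e=E_0+\gamma$, and $\varphi_0=\arccos(e/2)$. Note that $e$ stays away from $-2$ because $\gamma_c\ge|E_0|-2$. If $E_0+\gamma>2$, the end point lies to the right of $2$, and $\varphi_0=0$. In the first case
\begin{equation}\label{a}
a:=(\log R_\infty)'(e+i0)=\frac1\gamma-\frac ib,\qquad |a|^2\ell^2=\frac{2b}{N\ell}.
\end{equation}
The arc then meets the axis at the angle $\vartheta_N$ given by $e^{i\vartheta_N}=i|a|/a$, and $\vartheta_N\to\vartheta$.

If $\gamma_\infty>0$, uniform convergence and Rouch\'e's theorem give a non--real root of $R=-\gamma$ with high probability, and hence the exchange. If also $E_0+\gamma_\infty>2$, the closed arc with $0\le\varphi\le\pi$ stays away from $[-2,2]$, and $R_\infty'\neq0$ on it. The same argument then shows that $x_+$ converges to its end point, which exceeds $2$. By interlacing, $x_+$ is the highest eigenvalue. This proves (b) for $\gamma_\infty>0$. The case $\gamma_\infty=0$ is included in what follows.

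Assume $E_0+\gamma_\infty<2$. We have $N\ell\asymp(N\gamma)^{2/3}\to\infty$ and $\ell/\gamma\to0$. In the variable $\tilde z=(z-E_0)/\gamma$, the function $R_\infty/\gamma$ equals $\tilde z\,\omega(E_0+\gamma\tilde z)$. Continued across $(-2,2)$, it converges near the closed arc to an analytic function with non--vanishing derivative, also when $\gamma_\infty=0$. Together with transversality this gives, uniformly in $N$,
\[
\eta(\varphi):=\im z_\infty(\varphi)\asymp\gamma(\varphi-\varphi_0).
\]
It also gives a constant $c_1\le1/4$ with the following property. In the disc of radius $c_1\eta(\varphi)$ about $z_\infty(\varphi)$, the function $\log R_\infty-\log\gamma-i\varphi$ has exactly one zero, and on the boundary its modulus is at least $c\,\eta(\varphi)/\gamma$.

By Rouch\'e's theorem, $\log R=\log\gamma+i\varphi$ has exactly one solution in that disc if $|g-m|$ is below a small multiple of $\eta/\gamma$ on it. For the discs in one dyadic range of small heights $\eta\ge c\ell$, Eq.~(\ref{iso}) bounds the probability of failure by
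\[
C\frac{\gamma^2}{N\eta^3}\le C\Big(\frac\ell\eta\Big)^3 .
\]
Heights bounded away from zero contribute $o(1)$. Fix $K\ge1$ and sum over the ranges. Except with probability $CK^{-3}+o(1)$, the solution exists for all $\varphi$ between $\varphi_0+K|a|\ell$ and $\pi$. By uniqueness it is continuous in $\varphi$. At $\varphi=\pi$ it is a non--real root of $R=-\gamma$. So the exchange occurs, and the solution runs along $\mathcal C$. As $K$ is arbitrary, (b) is complete.

\subsection{Fluctuations}

Define on $\Cp$
\begin{equation}\label{Phi}
\Phi_N(\zeta)=\frac{\log R(e+\ell\zeta)-\log\gamma-i\varphi_0}{a\ell}.
\end{equation}
We first show that $\Phi_N\to\zeta+F$ in distribution, uniformly on compact sets. We have
\[
g(z)-\sigma_N(z)=\frac1{\sum_\nu\xi_\nu^2}\sum_\mu(\xi_\mu^2-1)\Big(\frac1{z-E_\mu}-\sigma_N(z)\Big).
\]
By the law of large numbers we may replace the denominator by $N$. Given the eigenvalues, the terms are then independent and centred. The mean product of the sums at two non--real points $z,z'$ is
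\begin{equation}\label{cov}
\frac2N\Big(\frac{\sigma_N(z')-\sigma_N(z)}{z-z'}-\sigma_N(z)\sigma_N(z')\Big).
\end{equation}
Take $z=e+\ell\zeta$ and use Eq.~(\ref{local}). For $z'=e+\ell\overline{\zeta'}$, the expression~(\ref{cov}) is asymptotic to $(2b/N\ell)\,i/(\zeta-\overline{\zeta'})$, because $\im m(e+i0)=-b/2$. For $z'=e+\ell\zeta'$ it is $o(1/N\ell)$, by Cauchy's estimate. If $z$ is near $e_+$ and $z'$ is near $e_-$, in either half--plane, it is also $o(1/N\ell)$, because $\gamma\gg\ell$.

After multiplication by $\sqrt{N\ell}$, each coefficient of $\xi_\mu^2-1$ is $O((N\ell)^{-1/2})$. Lindeberg's theorem therefore applies. The difference $\sigma_N-m$ is negligible by~(\ref{local}), and (\ref{iso}) gives tightness as analytic functions. Hence
\[
\sqrt{N\ell/2b}\;(g-m)(e+\ell\zeta)\longrightarrow F(\zeta),
\]
with independent limits at $e_+$ and $e_-$. Expanding Eq.~(\ref{Phi}) gives $\Phi_N=\zeta-(g-m)/(ma\ell)+o(1)$. The claim follows from Eq.~(\ref{a}), from $|m(e+i0)|=1$, and from the phase invariance of $F$. Hurwitz's theorem for $\Phi_N'$ now gives the convergence of the exceptional points.

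We turn to $x_+$. Put $s=(\varphi-\varphi_0)/(|a|\ell)$. In the variable $\zeta$, the upper arc of $\mathcal C$ is a curve $\zeta_N(s)$ with
\[
\Phi_N(\zeta_N(s))=se^{i\vartheta_N}.
\]
It ends at $(x_+-e)/\ell$ when $s=-\varphi_0/(|a|\ell)$, and this value of $s$ tends to $-\infty$. By Skorokhod's theorem we may assume that $\Phi_N\to\zeta+F$ almost surely, jointly at both ends if both qualify. By Section~\ref{descent}, $\zeta_N(K)\in D_K$ except with probability $CK^{-3}+o(1)$. With probability tending to one as $K\to\infty$, the point $\zeta(K)$ of Theorem~\ref{T2} is the only solution of Eq.~(\ref{lim}) in $D_K$. Moreover $1+F'\neq0$ on the compact arc $\zeta([-L,K])$, so the local inverses of $\Phi_N$ converge along it. Letting $N\to\infty$ and then $K\to\infty$, we obtain
\begin{equation}\label{L}
\zeta_N(-L)\to\zeta(-L)\quad\text{in probability, for every fixed }L>0.
\end{equation}

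It remains to control the last part of the arc, which passes through heights where $g$ is no longer Gaussian. Consider the harmonic function
\[
u_N=\re(e^{-i\vartheta_N}\Phi_N)=\frac{\arg R_\infty-\varphi_0-\arg(g/m)}{|a|\ell},
\]
which equals $s$ on the arc. We have $|\arg(g/m)|\le C\min(1,|g-m|)$ on bounded sets. We use Eq.~(\ref{iso}) for $N\ell y\ge1$ and the trivial bound otherwise. With Eq.~(\ref{a}) this gives
\[
\langle|u_N(x+iy)|\rangle\le Cy^{-1/2}\qquad\text{for bounded }x\text{ and all }0<y\le2 .
\]
So $Z_J(u_N)$ is bounded in probability for every fixed interval $J$.

Fix $\delta<1/4$. Choose a bounded interval $I$ that contains $[X_\vartheta-1,X_\vartheta+1]$ with probability at least $1-\delta$, and that is divided into intervals $J$ of length $\delta$. Then choose $L$ so large that, for all large $N$ and with probability at least $1-\delta$,
\[
|\zeta(-L)-X_\vartheta|<\delta,\qquad L>C_JZ_J(u_N)\quad\text{for all these }J .
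\]
For $s\le-L$ the curve $\zeta_N$ cannot touch $I\times\{1\}$, where $|u_N|<L$. By the Crossing Lemma it cannot cross any strip $J\times(0,1]$. Its real part therefore changes by at most $2\delta$. With Eq.~(\ref{L}), its end point is within $4\delta$ of $X_\vartheta$, except with probability $2\delta+o(1)$. This proves Eq.~(\ref{main}), including the independence.

Finally, with high probability each of the finitely many intervals $e+\ell J$ contains a GOE level. By Theorem~\ref{T1}(c), $x_+-\max S_\gamma=o(\ell)$ in probability. This completes (c).

The density of the limiting exceptional points is explicit. Since $F'$ has variance $1/(4y^3)$, we have $\langle\log|1+F'|^2\rangle=\int_{4y^3}^\infty e^{-r}\,dr/r$. The mean density of zeros is $1/(4\pi)$ times the Laplacian of this function~\cite{HKPV}. The mean number of zeros above height $y$, per unit length, is thus
\begin{equation}\label{dens}
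\frac{3}{4\pi y}\,e^{-4y^3}.
\end{equation}

\subsection{Dimension of the Model Space}

Let $|E_0|+\gamma_\infty<2$. The upper bound in (d) follows from (c) and Eq.~(\ref{local}).

For the lower bound choose $c_2<1/2$ so small that $|R_\infty|\le\gamma/4$, and Eq.~(\ref{iso}) applies, on the box
\[
\mathcal B=[E_0-c_2\gamma,E_0+c_2\gamma]\times(0,c_2\gamma].
\]
By (c), the base of $\mathcal B$ lies in $(x_-,x_+)$ with high probability. Apply Section~\ref{descent} at the coupling $c_3\gamma$, with $c_3$ small. It gives a point of $\partial U_{c_3\gamma}\subset U_\gamma$ in $\mathcal B$, at height at least $c_4\gamma$. With high probability $|g/m|>1/2$, and hence $|R|<\gamma$, on the part of $\mathcal B$ at heights $c_4\gamma$ and above. That part then lies in $U_\gamma$.

Let $k\to\infty$ with $k=o(N\gamma)$. Take of order $N\gamma/k$ adjacent intervals $J$ of length $h=k/N$ in the base of $\mathcal B$. Call $J$ \emph{good} if
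\begin{enumerate}
\item[(i)] $|g/m|>1/2$ on $J\times[h,c_2\gamma]$;
\item[(ii)] no curve on which $|g/m|\le1/4$ joins the vertical sides of $J\times(0,h]$;
\item[(iii)] $J$ contains two GOE levels, and hence a pole of $R$.
\end{enumerate}
Each condition holds with probability $1-o(1)$, uniformly in $J$. For (i), sum Eq.~(\ref{iso}) over dyadic heights. For (iii), use Eq.~(\ref{local}). For (ii), rescale by $h$ and apply the Crossing Lemma to $u=\log|g/m|$. The supremum in $Z_J(u)$ tends to zero in probability. So do the integrals, since $u^+\le C|g-m|^{1/2}$ has mean at most $C(ky)^{-1/4}+C(ky)^{-1/2}$. With high probability, at least half of the intervals are therefore good.

A good interval meets $\overline{U_\gamma}$. Otherwise it lies inside an inner boundary curve of $U_\gamma$. The top of $J\times[0,h]$ lies in $U_\gamma$ by (i), so that curve separates the top from the bottom and joins the vertical sides. On the curve, $|g/m|=|R_\infty|/\gamma\le1/4$. This contradicts (ii).

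The set $\overline{U_\gamma}\cap\mathbb R$ is a finite union of disjoint closed intervals without poles. By (iii), each of them meets at most two good intervals $J$. If one of them contains no zero of $R$, then $R=-\gamma$ at both its ends, because $R$ has no positive critical value. These two ends are not separated by a GOE level. But $z-E_0+\gamma g(z)$ has an odd number of zeros in each of the $N-1$ gaps, and $N+1$ zeros in all. So at most one of the intervals contains no member of $S_\gamma$.

Hence $|S_\gamma|\ge cN\gamma/k$ with high probability. Since $k$ may diverge arbitrarily slowly, (d) follows. This completes the proof of Theorem~\ref{T3}.

\section{Summary and Conclusions}\label{summ}

We have located the chaotic states that must be added to one regular state for perturbation theory to converge in an individual realization.

Theorem~\ref{T3} also gives the radius of convergence $r_N$, in the variable $\gamma$, of the series for the energy of the regular state alone. That series converges if $S_\gamma=\{E_0\}$. Conversely, if its sum $z(t)$ is analytic for $|t|<\gamma$, the argument of Section~\ref{exch} with $p(z,t)=z-z(t)$ gives $S_\gamma=\{E_0\}$. Thus $r_N\to E_0^2/4-1$ in probability for $|E_0|>2$, while $Nr_N$ is bounded in probability for $|E_0|<2$. At $\gamma=1/2$, the largest coupling used in Ref.~\cite{DMW}, the boundary of convergence is $|E_0|=\sqrt6$.

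For an embedded state with $\Gd\gg d$ and $E_0\pm\Gd/2$ inside the semicircle, the smallest model space has dimension of order $\Gd/d$. Its ends are marked by the only two levels that are exchanged when the coupling is reversed through the complex plane. Their distance $x_+-x_-$ assigns a width to a single Hamiltonian, with no averaging or fitting. To leading order it equals $\Gd$. Unlike the width of the average strength function~\cite{DMW,DMW2}, it is linear in $\gamma$ and independent of $E_0$. Its relative fluctuation is of order $(d/\Gd)^{1/3}$ and arises in the layer of exceptional points described by Eq.~(\ref{dens}).

We have not found a closed form for the law of $X_\vartheta$. The borderline cases of Theorem~\ref{T3}, the limit laws for $\Gd$ of order $d$, and the case of several regular states are not treated here.

\section*{Appendix}

We prove the Crossing Lemma. It is a form of the two--constants theorem. The idea of using such estimates to make a curve end at a single boundary point is classical in the theory of asymptotic values~\cite{Mac}.

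Start a planar Brownian motion at $\zeta_0=(p+q)/2+3i/2$. Stop it when it meets the given curve or the boundary of $J\times[0,2]$. The curve separates $\zeta_0$ from the bottom of the rectangle. The stopped path therefore stays in a compact subset of $\Cp$, and $u(\zeta_0)$ is the mean of $u$ at the stopping point.

The path is stopped on the curve whenever the unstopped path would leave the rectangle through the bottom. This has a probability $c>0$ that depends only on $q-p$. If it is not stopped on the curve, it is stopped on the top or on a vertical side. Its distribution there is dominated by the exit distribution of the rectangle, which has a bounded density. Hence
\[
-Z_J(u)\le u(\zeta_0)\le-cL+CZ_J(u),
\]
which is the assertion.

\end{document}
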